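# Fault Recovery Decides Pitch Boundedness in an Adaptive Wind Turbine Actuator Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper determines which time-varying actuator faults the low-level adaptive pitch controller of Ameli and Anubi tolerates when its command is allowed to move. The actuator is their second-order model, without end stops, rate limits or additive disturbances. The fault is measurable and bounded, with effectiveness bounded away from zero, and the controller gains are any positive numbers. The pitch angle is bounded for every bounded command if and only if the effectiveness satisfies one quadratic inequality, which limits how sharply the actuator recovers. For periodic faults the inequality means that the recovery rate is bounded. For jumps separated by a dwell time it means that the recovery jumps are cube-summable. In both cases the onset may be abrupt. When the inequality fails, an arbitrarily small smooth command, chosen with knowledge of the fault, makes the curve of pitch angle and pitch rate dense in the plane. A matching criterion is proved for boundedness of the whole state. Bounded commands that differ from a constant by a finite-energy signal give convergence under every admissible fault.*

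## 1 Introduction

A wind turbine (WT) above rated wind speed regulates its rotor by moving its blades almost continuously. The hydraulic actuators that do this can degrade and recover many times, for instance as air enters and leaves the oil. A fault-tolerant pitch loop therefore faces a moving command and a changing fault together.

In [1] a saturated rotor speed controller supplies the command to an adaptive actuator loop. The adaptive law is a plain gradient law with no projection, leakage or dead zone, and it performs well in simulations with a ramped fault. However, its stability proof holds both the command and the fault constant. This leaves a natural question: *for exactly which fault histories does this loop keep the pitch bounded under every bounded command?*

Perturbed gradient laws can drift and burst [2–4], and in [5] a general scenario of slow drift followed by a burst is constructed. However, these results do not separate harmless parameter histories from harmful ones. In [6] time variation is handled through persistent excitation, and in [7] through slow variation and a robustified law. Unmodified laws are studied for simple time-varying plants in [8]. In [9] infinitely many actuator faults with a dwell time are compensated by projection and nonlinear damping. In [10] fast variation is dominated by added damping. In [11] a dead zone and dynamic damping give bounded states and practical regulation under arbitrary variation of a uniformly positive input coefficient. However, these positive results give sufficient conditions, mostly for redesigned controllers. To the best of the author's knowledge, no necessary and sufficient condition on an individual fault history is available for a loop of this kind.

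For the model of Section 3, the contributions are:

(i) convergence under every admissible fault when the bounded command differs from a constant by a finite-energy signal (Theorem 1);

(ii) necessary and sufficient conditions on the fault for boundedness of the pitch (Theorem 2, the main result) and of the whole state (Theorem 3), both global and independent of the gains;

(iii) for constant faults, the value that the estimator actually learns, which is not the parameter it was designed for, and an overshoot bound independent of the command amplitude (Theorem 4).

Section 2 introduces the criterion and Section 3 the model. Section 4 contains the analysis, and Section 5 evaluates it on examples. Sections 6 and 7 give conclusions and open questions.

## 2 Notation and Preliminary

Signals are real and measurable on $\mathbb R_+=[0,\infty)$, and differential relations hold almost everywhere. The letter $C$ denotes a constant that may change from line to line. A *test function* is a Lipschitz function on $\mathbb R$ with compact support in $\mathbb R_+$. For bounded $g$ and $L\ge0$, put

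$$J_{g,L}(w)=\int_0^\infty\big(g\,w\dot w-Lw^2\big)\,dt .$$

**Definition 1** (tame descent). A bounded function $g$ *descends tamely* if there are $L,B\ge0$ such that

$$J_{g,L}(w)\le B\|\dot w\|_\infty^2\quad\text{for every test function } w. \tag{1}$$

If $g$ has locally bounded variation, then $\int gw\dot w\,dt=-\frac12\int w^2\,dg$. Thus (1) limits the decrease of $g$. The first lemma makes this explicit.

**Lemma 1.** *Let $g$ be bounded.*

*(a) If $g(t)+\Lambda t$ agrees almost everywhere with a nondecreasing function for some $\Lambda\ge 0$, then $g$ descends tamely. For periodic $g$ the converse holds.*

*(b) Suppose $g$ is constant between transitions, each transition is a jump or a linear ramp, and consecutive transitions are at least $\Delta>0$ apart. Let the downward transitions have heights $h_j$ and durations $\tau_j\ge0$. Then $g$ descends tamely if and only if*

$$\sum_{j:\ h_j>\Lambda\tau_j}h_j^3<\infty\quad\text{for some }\Lambda>0 .$$

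*Proof.* (a) The first claim holds with $L=\Lambda/2$ and $B=0$.

For periodic $g$, apply (1) to a sum of $n$ disjoint translates of $w$ by multiples of the period. Letting $n\to\infty$ gives $J_{g,L}(w)\le0$. So the distribution $\dot g+2L$ is nonnegative on squares of functions in $C_c^\infty(0,\infty)$. Any nonnegative $\phi$ in that space is the limit, as $\epsilon\downarrow0$, of $\phi+\epsilon\chi^2=(\chi\sqrt{\phi+\epsilon})^2$, where $\chi$ is a smooth cutoff equal to one on the support of $\phi$. Hence $\dot g+2L\ge0$.

(b) Suppose the sum is finite, and normalize $\|\dot w\|_\infty\le1$. Let $S_j$ be the maximum of $|w|$ on the $j$th downward transition. Let $I_j$ consist of that transition and the next $\Delta$ time units. These intervals do not overlap, and

$$\int_{I_j}w^2\,dt\ge\tfrac14S_j^2\min(S_j/2,\Delta).$$

Either $S_j\le h_j$, or $h_j\le\min(S_j,2\|g\|_\infty)$. In both cases $h_jS_j^2\le h_j^3+C\int_{I_j}w^2dt$. Now (1) follows from

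$$\int gw\dot w\,dt\le\frac\Lambda2\int w^2dt+\frac12\sum_{h_j>\Lambda\tau_j}h_jS_j^2 .$$

Conversely, assume (1) and take $\Lambda>\max(6L,4\|g\|_\infty/\Delta)$. Consider the downward transitions with $h_j>\Lambda\tau_j$, omitting the first. At the midpoint of each, place a tent function of height and half-width $\ell_j=h_j/\Lambda<\Delta/2$. The tents are disjoint and meet no other transition. Each is at least $\ell_j/2$ on its own transition, so it contributes at least $(\Lambda/8-2L/3)\ell_j^3$ to $J_{g,L}$. Applying (1) to finite sums of tents gives $\sum\ell_j^3<\infty$. ∎

**Lemma 2.** *Let $g$ be bounded.*

*(a) Suppose (1) holds. For each $M$ there is $C$ such that $\int_a^b(gv\dot v-Lv^2)\,dt\le C$ whenever $v$ is Lipschitz on $[a,b]\subset\mathbb R_+$ with $|v|,|\dot v|\le M$.*

*(b) Suppose $g$ does not descend tamely, and let $L\ge16\|g\|_\infty$. There are test functions $w_j$, supported in consecutive intervals of length 2, with*

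$$|\dot w_j|\le1,\qquad J_{g,L}(w_j)\ge0,\qquad \sum_jJ_{g,L}(w_j)=\infty .$$

*Proof.* (a) Apply (1) to $w=v\min(1,t-a,b-t)$, extended by zero outside $[a,b]$. It satisfies $|\dot w|\le2M$. The two integrands are bounded and differ only on a set of measure at most 2.

(b) The argument uses a quadratic partition of unity, as in IMS localization [12]. For integers $j\ge-1$, let $b_j$ be the supremum of $J_{g,L}$ over test functions supported in $[j,j+2]$ with $|\dot w|\le1$. Then $0\le b_j\le2\|g\|_\infty$.

Let $\chi_j=\sin(\pi(t-j)/2)$ on $[j,j+2]$ and zero elsewhere. Since $\sum\chi_j^2=1$ on $\mathbb R_+$ and $J_{g,L}$ is linear in $w^2$,

$$J_{g,L}(w)=\sum_jJ_{g,L}(\chi_jw).$$

Let $|\dot w|\le1$ and $S_j=\max_{[j,j+2]}|w|$. If $S_j\le4$, then $\chi_jw$ has slope at most 8, so $J_{g,L}(\chi_jw)\le64b_j$. If $S_j>4$, then $|w|\ge S_j/2$ on $[j,j+2]$ and $\chi_jw$ has slope at most $2S_j$, so

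$$J_{g,L}(\chi_jw)\le4\|g\|_\infty S_j^2-LS_j^2/4\le0 .$$

Hence $J_{g,L}(w)\le64\sum b_j$. Because (1) fails, $\sum b_j$ diverges along the even or the odd indices. Along those indices choose $w_j$ with $J_{g,L}(w_j)\ge b_j/2$. ∎

## 3 Problem Formulation

### 3.1 Drive-train Dynamics

The rotor in [1] obeys $\dot\omega_r=f(\nu,\omega_r,\boldsymbol\theta)$, where $\nu$ is the wind speed and $\boldsymbol\theta$ collects the three pitch angles. The function $f$ is smooth for $\omega_r>0$ and vanishes at the operating point $(\nu_0,\omega_{r0},\theta_0)$. With $\widetilde\omega_r=\omega_r-\omega_{r0}$, the high-level law used there is

$$\theta_d=\theta_0+\mathsf{sat}(k_H\sigma,-\theta_0,\overline\theta-\theta_0),\qquad \sigma=\widetilde\omega_r+\psi\int_0^t\widetilde\omega_r\,d\tau, \tag{2}$$

where $k_H,\psi>0$ and $0<\theta_0<\overline\theta$. This layer enters only in Corollary 1.

### 3.2 Pitch Systems

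Dividing the actuator equation of [1] by $\omega_n^2$ gives

$$m\ddot\theta+p\dot\theta=\theta_r-\theta,\qquad m=\frac1{\omega_n^2},\quad p=\frac{2\zeta}{\omega_n}. \tag{3}$$

With $c=2\zeta_0\omega_{n0}$ and any gains $k,\alpha>0$, the low-level controller is

$$\theta_r=\theta-kz+\widehat\eta\dot\theta,\qquad \dot{\widehat\eta}=-\alpha z\dot\theta,\qquad z=\dot\theta+c(\theta-r). \tag{4}$$

The signal $r$ is called the *command*. If the filtered error $z$ retains the rate $\dot\theta_d$, then $r=\theta_d+\dot\theta_d/c$. If that rate is dropped, then $r=\theta_d$. Both implementations are therefore covered.

The estimate $\widehat\eta$ was designed for the parameter $\eta=p-cm$. End stops and rate limits are not modeled, so unbounded motion means that a real actuator would reach its limits.

#### 3.2.1 Fault Model

The fault sets $\omega_n^2=\delta(t)\omega_{n0}^2$ and $\zeta\omega_n=\rho(t)\zeta_0\omega_{n0}$. Thus $m$ rises when effectiveness is lost and falls when it is recovered. The state is continuous across jumps of the coefficients.

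**Assumption 1.** The functions $m,p$ are measurable, with $0<m_-\le m\le m_+$ and $|p|\le P$. The controller does not know these bounds.

This covers all measurable faults with $0<\inf\delta$, $\delta\le1$ and $0<\rho\le1$. It is in force throughout.

**Definition 2.** The fault has *tame recovery* if $m$ descends tamely, and *tame onset* if $-m$ descends tamely.

## 4 Control Analysis

Put $v=\dot\theta$, $e=\theta-r$ and $K=kc$. Let $D=k-\widehat\eta$ be the damping supplied by the controller. Then $\theta_r=\theta-Dv-Ke$, and the closed loop is

$$\dot\theta=v,\qquad m\dot v=-(D+p)v-Ke,\qquad \dot D=\alpha v(v+ce). \tag{5}$$

It is unchanged by adding a constant to $\theta$ and $r$, or by reversing the signs of $\theta,v,r$.

Eliminating $e$ gives the central identity

$$\dot D=\frac\alpha k\Big[(k-p-D)v^2-mv\dot v\Big]. \tag{6}$$

Reading a gradient law in this way, as a regression of the control on the regressor, is familiar from feedback-error learning [13]. Here the command disappears and a leakage term $-Dv^2$ appears. The leakage competes with $mv\dot v$, just as the two terms of $J_{m,L}$ do.

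A second identity is

$$\frac d{dt}\Big(D-\frac{\alpha c}2\theta^2\Big)=\alpha(v^2-cvr)\ge\frac\alpha2(v^2-c^2r^2). \tag{7}$$

For $|r|\le R$, it bounds $D$ from below on any bounded time interval. There $\frac d{dt}(\theta^2+v^2)\le C(1+\theta^2+v^2)$, which bounds $\theta,v$ and then $D$. So solutions exist for all time. By Gronwall's inequality, the state at a fixed time depends continuously on such commands in the $\mathcal L_1$ norm.

Time reversal will also be needed. Reversing time and changing the signs of $v,D,p$ turns (5) into the same system, except that $\dot D=\alpha v(v-ce)$. Call this the *reversed system*. Set

$$N_0=1+2P+2m_++K+k .$$

**Lemma 3** (heavy damping). *Consider a solution of (5), or of the reversed system, with $D\ge N_0$ and $|r|\le R$ on $[t_0,t_1]$. The constants below depend only on $A,M,R$, the gains, $c$ and the bounds in Assumption 1.*

*(a) For $U=\max(|\theta|,|\theta+v|)$, the function $\max(U,R)$ is nonincreasing, and*

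$$\frac d{dt}U^2\le-v^2+\frac K{2m_-}r^2 .$$

*(b) If $|\theta(t_0)|\le A$, then $|\theta|\le C$ on $[t_0,t_1]$. For some $t'\in[t_0,t_1]$, $D$ is nondecreasing on $[t_0,t']$ and $|v|\le C$ on $(t',t_1)$.*

*(c) If $|v|,|e|\le M$ on $[t_0,t_1]$, then $|Dv|\le\max(|D(t_0)v(t_0)|,C)$ there. For some $t''\in[t_0,t_1]$, $|D(t'')-D(t_0)|\le C$ and $|\dot v|\le C$ on $(t'',t_1)$.*

*Proof.* (a) Let $y=\theta+v$, so that

$$m\dot y=-(D+p-m-K)v-K(y-r).$$

Where $|\theta|\ge|y|$, one has $\frac d{dt}\theta^2=2\theta v\le-v^2$. Where $|y|\ge|\theta|$, one has $2yv\ge v^2$. Since $D+p-m-K\ge m$, this gives

$$\frac d{dt}y^2\le-v^2-\frac{2K}m\,y(y-r).$$

The last term is at most $Kr^2/(2m_-)$, and it is nonpositive when $|y|\ge R$. Both claims follow.

(b) Put $\ell=\pi\sqrt{m_+/\alpha}$ and $V=2c(A+\ell+R)$. Let $t'$ be the first time with $|v|\le V$, or $t_1$ if there is none. Before $t'$, and while $\int_{t_0}^t|v|\le\ell$, one has $c|e|\le|v|/2$. Consequently

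$$\dot D\ge\frac\alpha2v^2,\qquad \frac{d|v|}{dt}\le-\frac{D|v|}{2m_+}.$$

The positive ratio $q=D/|v|$ then satisfies $\dot q\ge\frac12|v|(\alpha+q^2/m_+)$. Therefore

$$\int_{t_0}^t|v|\,d\tau<\int_0^\infty\frac{2\,dq}{\alpha+q^2/m_+}=\ell .$$

The distance $\ell$ is thus never reached, and these estimates hold up to $t'$. After $t'$, part (a) gives $U\le\max(R,A+\ell+V)$.

(c) Put $F=D|v|$, $C_1=\alpha(1+c)M^3$ and $F_*=4KM+4m_+C_1$. Wherever $F>F_*$,

$$m\frac{d|v|}{dt}\le-\frac F2+KM\le-\frac F4,\qquad \dot F\le C_1-\frac{DF}{4m}\le0 .$$

So $\max(F,F_*)$ is nonincreasing. Let $t''$ be the first time with $F\le F_*$, or $t_1$ if there is none. After $t''$, Eqn. (5) bounds $\dot v$. Before $t''$, $d|v|/dt\le-|v|/(4m_+)$, so $\int_{t_0}^{t''}|v|\le4m_+M$. Since $|\dot D|\le\alpha(1+c)M|v|$, the change in $D$ is bounded. ∎

**Lemma 4.** *Let $r$ be bounded and $R\ge\max(\|r\|_\infty,|\theta(0)|)$. Suppose that, for some $N\ge0$, a solution of (5) has $D\ge-N$ whenever $|\theta|\le R$. Then $\theta,v,\theta_r$ are bounded and $D$ is bounded below.*

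*Proof.* Let $I$ be a maximal open interval on which $\theta>R$. The case $\theta<-R$ is symmetric. At the start of $I$, $\theta=R$ and $D\ge-N$.

On $I$ one has $e>0$, so $v\exp\int(D+p)/m$ is strictly decreasing. Thus $v$ is first positive and changes sign at most once. While it is positive, $\dot D\ge\alpha c(\theta-R)v$, and hence

$$D\ge-N+\tfrac12\alpha c(\theta-R)^2 .$$

During this rise, $D\ge N_0$ once $\theta$ reaches $A=R+\sqrt{2(N+N_0)/(\alpha c)}$. Lemma 3(b) now gives a bound independent of $I$. So $|\theta|\le\Theta$ on $\mathbb R_+$ for some $\Theta$.

It follows that $\int_I|v|\le2\Theta$. Since $\dot D\ge-\alpha c|e||v|$, the damping $D$ is bounded below on $\mathbb R_+$.

On any interval where $|v|\ge1$, Eqn. (5) now gives $d|v|/dt\le C|v|$. There $v$ has one sign, so $\int|v|\le2\Theta$. Hence $|v|\le\max(1,|v(0)|)+2C\Theta$.

Finally, $Dv$ is bounded where $D\le N_0$, and Lemma 3(c) bounds it on the remaining intervals. Thus $\theta_r$ is bounded. ∎

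The first theorem extends the convergence result of [1] to all admissible faults. Its proof follows the pattern of high-gain adaptive stabilization [14].

**Theorem 1.** *Under Assumption 1, let $r$ be bounded with $r-r_0\in\mathcal L_2$ for a constant $r_0$. From every initial state, $\theta\to r_0$, $\dot\theta\to0$, and $\widehat\eta$ has a finite limit.*

*Proof.* Take $r_0=0$. By (7), $D$ is bounded below, so Lemma 4 bounds $\theta$ and $v$.

If $v\notin\mathcal L_2$, then (7) gives $D\to\infty$. Integrating the inequality in Lemma 3(a) would then give $v\in\mathcal L_2$, a contradiction. Hence $v\in\mathcal L_2$, and by (7) the quantity $D-\alpha c\theta^2/2$ converges. So $D$ and $\dot v$ are bounded, and Barbalat's lemma gives $v\to0$.

Integrating the equation for $\dot v$ over $[t,t+1]$ yields $\int_t^{t+1}\theta/m\,d\tau\to0$. The oscillation of $\theta$ on this interval tends to zero, and $1/m_+\le1/m\le1/m_-$. Thus $\theta\to0$, and $D$ converges. ∎

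Constant commands therefore cannot distinguish a safe fault history from a dangerous one. Moving commands do.

**Theorem 2** (main result). *Under Assumption 1, for any $k,\alpha>0$, the following alternative holds for the loop (3)–(4).*

*(a) If the fault has tame recovery, then for every initial state and every bounded command, $\theta,\dot\theta,\theta_r$ are bounded and $\widehat\eta$ is bounded above.*

*(b) If it does not, then for every initial state, every $r_0$ and every $\epsilon>0$, there is a $C^\infty$ command with $|r-r_0|\le\epsilon$ and $r\to r_0$ for which $\{(\theta(t),\dot\theta(t)):t\ge0\}$ is dense in $\mathbb R^2$.*

*Proof of (a).* Condition (1) applies only to motions with bounded acceleration, and no such bound is known in advance. It is obtained by running the solution backward, which turns very negative damping into heavy damping.

Let $L$ be as in (1) for $g=m$. Put $R=\max(\|r\|_\infty,|\theta(0)|)$ and $N_1=\max(N_0,L+P,|D(0)|)$. Suppose that $|\theta(t_1)|\le R$ and $D(t_1)<-N_1$. Let $t_0$ be the last earlier time with $D=-N_1$.

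The reversed solution from $t_1$ to $t_0$ has damping at least $N_0$ and starts with $|\theta|\le R$. Apply Lemma 3(b) to it, and then Lemma 3(c) to the part after $t'$, if that part is nonempty. In the original time this gives $t_*\in[t_0,t_1]$ with

$$D(t_1)\ge D(t_*)-C,\qquad |v|,|\dot v|\le C\ \text{ on }(t_0,t_*).$$

The constants do not depend on $t_0,t_1$. On $[t_0,t_*]$ one has $k-p-D\ge L$. So (6) and Lemma 2(a) give

$$D(t_*)+N_1\ge-\frac\alpha k\int_{t_0}^{t_*}(mv\dot v-Lv^2)\,dt\ge-C .$$

Thus $D\ge-N_1-C$ whenever $|\theta|\le R$. Lemma 4 completes the proof.

*Proof of (b).* Take $r_0=0$ and $\epsilon<1$. Commands will be built by inverting the dynamics. Prescribe any Lipschitz $v$ that starts at the current velocity. Obtain $\theta$ by integration and $D$ from the linear equation (6). The result solves (5) with

$$r=\theta+\frac{m\dot v+(D+p)v}{K}. \tag{8}$$

Fix a target $(\theta_1,v_1)$ with $v_1\ne0$. Steps 1–4 show that, from any state at any time, a measurable command with $|r|\le\epsilon$ reaches $v=v_1$ with $|\theta-\theta_1|\le\epsilon$.

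*Step 1: come to rest.* Apply $r=0$. By Theorem 1, $\theta,v\to0$ and $D$ stays bounded. At a late time, prescribe $v$ to fall linearly to zero in one time unit. By (6) and (8), the required command is as small as desired if that time is late enough. This leaves $v=0$, $|\theta|\le\epsilon/4$ and some damping $D_0$.

*Step 2: lower the damping.* Let $N>|D_0|$ be large, as specified below. Take the pulses $w_j$ of Lemma 2(b) for

$$g=m,\qquad L=\max(16m_+,\,k+P+N+1).$$

Discard those whose intervals begin before the present time. Hold $v=0$ until the first remaining pulse, and then prescribe $v=\pm sw_j$ in succession, with $0<s\le\epsilon/4$.

Since $|w_j|\le1$ and $\int|w_j|\le1$, one pulse moves $\theta$ by at most $s$. Choose each sign so that the net displacement does not have the sign of the current $\theta$. Then $|\theta|\le\epsilon/4$ between pulses and $|\theta|\le\epsilon/2$ during them.

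While $|D|\le N+1$, Eqns. (6) and (8) give

$$|\dot D|\le C_Ns^2,\qquad |r|\le\frac\epsilon2+C_Ns,\qquad \dot D\le-\frac\alpha k(mv\dot v-Lv^2), \tag{9}$$

with $C_N$ independent of $s$ and $j$. Choose $s$ so that $2C_Ns^2<1$ and $C_Ns\le\epsilon/2$. A pulse that starts with $|D|\le N$ then keeps $|D|\le N+1$ and lowers $D$ by at least $(\alpha/k)s^2J_{m,L}(w_j)\ge0$.

These amounts have infinite sum. After finitely many pulses, the state satisfies

$$v=0,\qquad \theta=\theta_*\ \text{ with }|\theta_*|\le\epsilon/4,\qquad -N-1\le D\le-N .$$

*Step 3: creep to the target angle.* Fix $T\ge2$ with $|\theta_1|\exp(2-T)\le\epsilon/4$. Let $\chi$ be smooth with values in $[0,1]$, zero near $0$, equal to one on $[2,\infty)$, and with $|\chi'|\le1$. On $[0,T]$ define

$$\phi(u)=\theta_*(1-\chi(u))+\chi(u)\,\theta_1\exp(u-T).$$

Then

$$|\phi-\phi'|=\big|\theta_*(1-\chi+\chi')-\chi'\theta_1\exp(u-T)\big|\le3\epsilon/4 .$$

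Measuring time from the start of this step, prescribe $\theta(t)=\phi(Kt/N)$ for $0\le t\le TN/K$. With constants independent of $N$, this gives $v=O(N^{-1})$ and $\dot v=O(N^{-2})$. By (6), $\dot D=O(N^{-1})$ while $|D|\le2N$. So for large $N$, $D=-N+O(1)$ throughout the step.

Eqn. (8) becomes $r=\phi-\phi'+O(N^{-1})$, and hence $|r|\le\epsilon$ for large $N$. The step ends at $\theta=\theta_1$, $v=K\theta_1/N$.

*Step 4: burst to the target rate.* By symmetry take $v_1>0$. Apply $r=\epsilon$ and put $x=v-K\theta_1/N$, which starts at zero. Stop as soon as $|v|=v_1$, or $|\theta-\theta_1|=\epsilon/2$, or one time unit has passed. Until then, (5) gives $D=-N+O(1)$ and

$$m\dot x=-(D+p)x+K(\epsilon+\theta_1-\theta)+O(N^{-1}).$$

For large $N$ the forcing term is at least $K\epsilon/4$. Therefore $x\ge0$ and

$$m_+\dot x\ge\frac N2x+\frac{K\epsilon}4 .$$

Since $x\le2v_1$, the step lasts $O(N^{-1}\log N)$, and $\theta$ changes by the same order. For large $N$ it must therefore stop with $v=v_1$.

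Now fix $N$ large enough for Steps 3 and 4. Their constants do not depend on $s$, on $\theta_*$, or on the time taken by Step 2.

*Step 5: smooth and repeat.* Approximate the resulting command in $\mathcal L_1$ by a smooth one that has the same bound and vanishes near both ends of its time interval. By continuous dependence, the final $(\theta,v)$ can be kept within $2\epsilon$ of the target.

Repeat the construction for a dense sequence of targets with nonzero rates, using tolerance $\epsilon/n$ for the $n$th. Each round lasts at least one time unit. The concatenated command has all the stated properties. ∎

Drift followed by release is the classical bursting mechanism [4,5]. Theorem 2 identifies exactly the fault histories that can drive it without limit. The next theorem shows the separate role of the onset.

**Theorem 3.** *Under Assumption 1, the state $(\theta,\dot\theta,\widehat\eta)$ is bounded for every initial state and every bounded command if and only if the fault has both tame recovery and tame onset. If the onset is not tame, then from every initial state an arbitrarily small smooth command gives $\inf\widehat\eta=-\infty$.*

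*Proof.* Assume both conditions. By Theorem 2(a), it remains to bound $D$ above. Take $L$ from (1) for $g=-m$, and put $N_2=\max(N_0,k+P+L,D(0))$.

If $D(t_1)>N_2$, let $t_0$ be the last earlier time with $D=N_2$. Since $v,e$ are bounded, Lemma 3(c) gives $t''$ with $D(t'')\le N_2+C$ and $|\dot v|\le C$ on $(t'',t_1)$. There $k-p-D\le-L$, so (6) and Lemma 2(a) give

$$D(t_1)-D(t'')\le\frac\alpha k\int_{t''}^{t_1}(-mv\dot v-Lv^2)\,dt\le C .$$

Tame recovery is necessary by Theorem 2(b). If the onset is not tame, run Steps 1 and 2 of that proof with the pulses for $g=-m$. The last inequality in (9) is replaced by

$$\dot D\ge\frac\alpha k(-mv\dot v-Lv^2),$$

which also holds while $|D|\le N+1$. The pulses now raise $D$ to at least $N$. Smooth and repeat as in Step 5, with $N\to\infty$. ∎

These results carry over to the two-layer system without any separation of time scales.

**Corollary 1.** *Connect the rotor and the law (2) to three actuator loops satisfying Assumption 1.*

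*(a) Let $r=\theta_d$. For every wind signal, each actuator with tame recovery has bounded $\theta,\dot\theta,\theta_r$ on the whole interval where the rotor solution exists.*

*(b) Let $r=\theta_d+\dot\theta_d/c$. Suppose the actuators share one initial estimate and one fault without tame recovery. Suppose the WT starts in equilibrium at its operating point, where $\partial f/\partial\nu\ne0$. For all $\epsilon,V>0$, some measurable wind with $|\nu-\nu_0|\le\epsilon$ drives the pitch rate to $V$.*

*Proof.* (a) The saturation gives $0\le r\le\overline\theta$, so Theorem 2(a) applies.

(b) Use Steps 2–4 above, centered at $\theta_0$, with target $(\theta_0,V)$ and tolerance $\epsilon'$. Throughout these steps, $|r-\theta_0|\le\epsilon'$ and $|\theta-\theta_0|\le\epsilon'$. Starting from equilibrium, define

$$\dot\theta_d=c(r-\theta_d),\qquad \sigma=\frac{\theta_d-\theta_0}{k_H},\qquad \dot{\widetilde\omega}_r+\psi\widetilde\omega_r=\dot\sigma .$$

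Both filters are stable. So $\sigma,\dot\sigma,\widetilde\omega_r,\dot{\widetilde\omega}_r$ are $O(\epsilon')$, uniformly in the duration. For small $\epsilon'$ the saturation is inactive and (2) holds. The implicit function theorem solves $f(\nu,\omega_r,\boldsymbol\theta)=\dot{\widetilde\omega}_r$ for a measurable $\nu=\nu_0+O(\epsilon')$. The constructed motion is the closed-loop solution for this wind. ∎

For a constant fault, (6) also gives explicit bounds.

**Theorem 4.** *Let $m,p$ be constant, $r$ bounded and $\dot\theta(0)=0$. Put $\beta=\alpha/(2k\omega_n^2)$. Then*

$$|\widehat\eta(t)-p|\le|\widehat\eta(0)-p|\exp\Big(-\frac\alpha k\int_0^t\dot\theta^2d\tau\Big)+\beta\max_{[0,t]}\dot\theta^2 . \tag{10}$$

*If in addition $\widehat\eta(0)\le k+p$, and both $\theta(0)$ and $r$ lie in $[r_-,r_+]$, then for all time*

$$r_--\frac\pi{\omega_n\sqrt\alpha}\le\theta\le r_++\frac\pi{\omega_n\sqrt\alpha}. \tag{11}$$

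*Proof.* Shift the estimate by a function of the state, as in immersion and invariance designs [15]. For $\xi=\widehat\eta-\beta v^2$, Eqn. (6) reads

$$\dot\xi=\frac\alpha kv^2\,(p-\beta v^2-\xi).$$

By variation of constants, $\xi(t)-p$ equals $(\widehat\eta(0)-p)\exp(-\frac\alpha k\int_0^tv^2)$ plus a number in $[-\beta\max_{[0,t]}v^2,0]$. Adding $\beta v(t)^2$ proves (10).

The same formula gives $\xi\le\max(\widehat\eta(0),p)\le k+p$, that is, $D+p+\beta v^2\ge0$. On an excursion above $r_+$, the angle rises and then possibly falls, as in Lemma 4. During the rise, $q=(D+p)/v$ satisfies

$$\dot q=v\Big(\alpha+\frac{q^2}m\Big)+\frac{Ke}{mv^2}\big(D+p+2\beta v^2\big)\ge v\Big(\alpha+\frac{q^2}m\Big).$$

The distance traveled is therefore at most $\int_{\mathbb R}dq/(\alpha+q^2/m)=\pi\sqrt{m/\alpha}$. The lower bound is symmetric. ∎

When the blade keeps moving, so that $\int\dot\theta^2=\infty$, the estimate thus approaches $p=\eta+cm$, up to the last term of (10).

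## 5 Numerical Results

This section evaluates the formulas above and uses no simulation. Table 1 follows from Lemma 1 and Theorems 2 and 3. Each entry states whether boundedness holds for every bounded command.

**Table 1.** Classification of some fault histories

| Fault history | Pitch | Whole state |
|---|---|---|
| Ramp, hold and ramp as in [1], once or periodically | yes | yes |
| Periodic, abrupt onset and ramped recovery | yes | no |
| Periodic, ramped onset and abrupt recovery | no | no |
| $m$ raised by $j^{-a}$ on $[2j,2j+1]$, $j\ge1$, with $a>0$ | iff $a>1/3$ | iff $a>1/3$ |

The third row describes an incipient fault that is repeatedly cleared at once. It fails however shallow the fault is. The last row shows that even a fault that fades away can destabilize the loop.

Table 2 uses the values $\zeta_0=0.6$, $\omega_{n0}=11.11$ rad/s, $k=2.5$ and $\alpha=0.3$ from [1], with two illustrative degraded actuators. The last column is in the angle unit used by the controller.

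**Table 2.** Designed parameter, learned value and overshoot bound

| $(\omega_n,\zeta)$ | $\eta$ | $p$ | $\pi/(\omega_n\sqrt\alpha)$ |
|---|---|---|---|
| $(11.11,\ 0.6)$ | $0$ | $0.108$ | $0.52$ |
| $(5.73,\ 0.45)$ | $-0.249$ | $0.157$ | $1.00$ |
| $(3.42,\ 0.9)$ | $-0.614$ | $0.526$ | $1.68$ |

With angles in radians and pitch rates below $0.14$ rad/s, the last term of (10) is below $1.1\times10^{-4}$ in every row.

In [1] the estimate is reported to rise when the fault appears. The designed parameter $\eta=cm(\rho-1)$ cannot rise above its healthy value of zero. In contrast, $p$ rises whenever $\rho>\delta$, so Theorem 4 is consistent with that observation.

## 6 Conclusion

For the unconstrained actuator model under Assumption 1, the adaptive pitch loop of [1] keeps the pitch bounded for every bounded command exactly when the fault has tame recovery. Its whole state is bounded exactly when the onset is tame as well. Neither condition involves the gains or the damping fault $\rho$, so retuning cannot change the verdict. If recovery is not tame, arbitrarily small commands bring the actuator arbitrarily close to every angle and rate, although every constant command is still tracked.

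## 7 Future Work

The destabilizing commands are built from the fault history and may act very slowly. It remains open whether turbulent wind that is independent of the fault produces the same drift, and at what rate. Exact criteria in the presence of rate limits, dry friction and blade loads are also open.
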